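# Identification and Optimal Estimation of Quantile Risk Attitude with Many Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be learned about the risk attitude $\tau$ of a recursive quantile maximizer who consumes and trades several assets. With more than one shock, the asset-by-asset quantile Euler equations behind existing estimators fail. We replace them with conditions that are necessary and sufficient for optimality. If the return on total wealth is unobserved, consumption and asset returns place no restriction on $\tau$ at any sample size. If it is observed, further assets can identify $\tau$, but they add no Fisher information. The optimal rate is $n^{-1/2}$ exactly when a conditional heteroskedasticity condition holds. Otherwise it is $n^{-s/(2s+1)}$, where $s$ is the smoothness of the density of consumption growth. One smoothed GMM estimator attains the optimal rate at every regular economy, and is efficient when the information matrix is nonsingular.

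## 1. Introduction

Recursive quantile preferences (de Castro and Galvao, 2019) replace the expectation in the Bellman equation by a $\tau$-quantile. Following Manski (1988) and Rostek (2010), $\tau$ measures the attitude toward downside risk, and the curvature of utility governs only the elasticity of intertemporal substitution (EIS). The empirical value of this separation depends on whether $\tau$ can be measured.

De Castro, Galvao, Kaplan and Liu (2019) estimate the EIS for given $\tau$. De Castro, Galvao and Ota (2026) identify $\tau$ from two assets and estimate it at the cube-root rate. Liu, de Castro and Galvao (2026), henceforth LCG, obtain a root-$n$ estimator by smoothed GMM. The last two papers use a quantile version of the Hansen and Singleton (1982) equation for each asset $j$ that the agent holds:

$$Q_\tau[\delta G^{-\gamma}R_j\mid\mathcal F_t]=1. \tag{1}$$

Here $G$ is consumption growth and $R_j$ is the gross return. As stated in LCG, this equation assumes one scalar shock with monotone effects, as in de Castro, Galvao and Nunes (2025). Given the current state, consumption growth and all returns must then lie on a curve. Work with several shocks has imposed monotonicity along a chosen direction (Montes-Rojas et al., 2025) or solved the model numerically (Baruník et al., 2026).

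We study the consumption and portfolio model of LCG with arbitrary shocks, and obtain four results.

First, we characterize optimal behavior (Theorem 1). A quantile equation holds for the wealth portfolio, but in general not for individual assets. The other assets satisfy the classical Euler equation conditional on an event of probability zero. In an explicit two-shock economy with $\gamma>1$, (1) holds exactly at a level close to $1-\tau$. Overidentification tests cannot detect this error.

Second, we describe the identified set (Theorem 2). With wealth and portfolio data, our conditions give the sharp set whatever private information the agent has. Without them, the data of any regular economy can be reproduced exactly with every $\tau\in(0,1)$.

Third, we give lower bounds for estimation when everything is observed (Theorem 4). The Fisher information with any number of assets equals that of the single equation for the wealth portfolio. If the Euler residual is homoskedastic, root-$n$ estimation of $\tau$ is impossible, even when $\tau$ is point identified. A second asset is therefore neither necessary nor sufficient for the root-$n$ rate.

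Fourth, we modify the smoothed GMM estimator so that it attains these bounds for every linear combination of the parameters (Theorem 5). LCG's limit theorems for their moment conditions are not in question. The issue is whether optimal behavior implies those conditions.

Several ingredients come from earlier work. The homogeneity argument in Theorem 1 is that of Epstein and Zin (1989, 1991), and de Castro, Galvao and Ota (2026) derive closed forms for the quantile model. The derivative of a portfolio quantile is due to Gourieroux, Laurent and Scaillet (2000), among others. Theorem 2(b) is in the spirit of Roll (1977) and Constantinides and Duffie (1996). Zero information and slow rates under identification on thin sets appear in Chamberlain (1986), Horowitz (1992, 1993) and Khan and Tamer (2010). The additional difficulty here is that each alternative distribution must be an economy in which the observed policy remains globally optimal.

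Section 2 presents the model, Section 3 identification and moment conditions, Section 4 the estimator, and Section 5 its limit theory. Section 6 works out an example and Section 7 concludes. Proofs are in the Appendix.

*Notation.* $Q_\tau[X]=\inf\{x:P(X\le x)\ge\tau\}$. The simplex of portfolio weights is $\mathcal S$, the vector of ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm.

## 2. The Economic Model

### 2.1 The Recursive Problem

The agent's information is a state $Z$ in a standard Borel space. It may include calendar time and past history. Given $Z=z$, the vector $R$ of gross returns on $m$ assets and the next state $Z^+$ are drawn from a kernel $K(\cdot\mid z)$. Returns lie in a compact subset of $(0,\infty)^m$, and $K$ is otherwise unrestricted.

Let $U(c)=c^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\neq1$, and let $\delta>0$. An agent with wealth $w$ solves

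$$V(w,z)=\sup_{0<c<w,\ \tilde\omega\in\mathcal S}\Big\{U(c)+\delta\, Q_\tau\big[V((w-c)\tilde\omega^\top R,Z^+)\mid z\big]\Big\}. \tag{2}$$

A *value function* is a solution of the form $\kappa(z)^\gamma U(w)$, with $\kappa$ measurable, bounded and bounded away from zero. A *policy* is a measurable pair $(k,\omega)$. It prescribes weights $\omega(z)\in\mathcal S$ and consumption $w/k(z)$, where $k$ takes values in a compact subset of $(1,\infty)$. It is *optimal* if it attains the supremum in (2) for a value function.

Under a policy, the return on wealth and consumption growth are

$$R^w=\omega(Z)^\top R,\qquad G=(k(Z)-1)R^w/k(Z^+). \tag{3}$$

Write $r=\log R^w$, $g=\log G$, $\psi=1/\gamma$ for the EIS, and $\alpha=\psi\log\delta$. Define

$$u=g-\alpha-\psi r,\qquad W=(\delta G^{-\gamma}R^w)^{1/(1-\gamma)}=e^{u/(1-\psi)}.$$

### 2.2 Euler Equation

**Theorem 1.** *(a) There is at most one value function, and it is the limit of the finite-horizon value functions.*

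*(b) A policy is optimal if and only if, for every $z$,*

$$Q_\tau[W\mid z]=1\qquad\text{and}\qquad P\big(W\,\tilde\omega^\top R/R^w\le1\mid z\big)\ge\tau\quad\text{for all }\tilde\omega\in\mathcal S. \tag{4}$$

When $u$ has a positive density near zero, the first condition is (1) for the wealth portfolio. Its level is $\tau$ if $\gamma<1$ and $1-\tau$ if $\gamma>1$. Individual assets enter only through the inequalities.

## 3. Moment conditions representation

### 3.1 Identification

Let $H_t$ be the history observed up to date $t\le T$, where $T$ is finite but arbitrary. It contains consumption growth, the returns on $m$ assets, and possibly other covariates. Observed growth rates and returns lie in a compact subset of $(0,\infty)$.

We say that $(\delta,\gamma,\tau)$ *rationalizes* the law of $H_T$ if some economy with these preferences, some initial distribution and some optimal policy generate that law. Here $H_t$ must be a function of the economy's history up to $t$.

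Let $Y_{t+1}=\delta G_{t+1}^{-\gamma}R_{t+1}$. Let $\mathcal C_t$ be the closed convex hull of the support of $Y_{t+1}$ given $H_t$.

**Theorem 2.** *(a) Suppose that $H_t$ includes $k_t$, $\omega_t$ and the returns on all assets, that (3) holds, and that $k_t$ lies in a compact subset of $(1,\infty)$. Then $(\delta,\gamma,\tau)$ rationalizes the data if and only if (4) holds almost surely conditional on $H_t$, for each $t<T$.*

*(b) Suppose instead that wealth and portfolio weights are unobserved. The agent is known to hold each observed asset in a positive amount, and may hold others.*

*(i) If $(\delta,\gamma,\tau)$ rationalizes the data, then $\mathbf 1\in\mathcal C_t$ almost surely for each $t<T$.*

*(ii) If $\mathbf 1$ is almost surely in the relative interior of $\mathcal C_t$ for each $t<T$, then $(\delta,\gamma,\tau)$ rationalizes the data for every $\tau\in(0,1)$. One unobserved asset suffices.*

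Up to the boundary of $\mathcal C_t$, the sharp set in (b) is thus a support condition on $(\delta,\gamma)$ that does not involve $\tau$. Consider a confidence set for $\tau$ with coverage $1-\epsilon$ over all economies. At any law satisfying (ii), it contains each point of $(0,1)$ with probability at least $1-\epsilon$. Its expected length is therefore at least $1-\epsilon$, for any $T$ and any number of independent households. Requiring stationarity changes this by an arbitrarily small amount, as the remark after the proof shows.

### 3.2 Moment conditions

From now on $R^w$ is observed and $m\ge2$. Set $\pi=\tau$ if $\psi<1$ and $\pi=1-\tau$ if $\psi>1$. The parameter $\theta=(\alpha,\psi,\pi)$ lies in a fixed compact set $\Theta\subset\mathbb R\times((0,\infty)\setminus\{1\})\times(0,1)$.

Let $D\in\mathbb R^{m-1}$ have entries $(R_j-R_m)/R^w$. If $a$ consists of the first $m-1$ coordinates of $\tilde\omega-\omega(z)$, then $\tilde\omega^\top R/R^w=1+a^\top D$. Denote the probability in (4) by $\Psi_z(a)$. Fix an integer $s\ge2$ and a constant $C\ge1$.

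**Assumption 1.** The policy is optimal, and for every $z$:

1. $|g|\le C$, $|\log R_j|\le C$ and $\omega_j(z)\ge1/C$ for all $j$.
2. Given $R$ and $z$, $g$ has a distribution function $F(\cdot\mid R,z)$ with density $f(\cdot\mid R,z)\in C^s(\mathbb R)$. The density and its first $s$ derivatives are bounded by $C$.
3. $\Psi_z(a)\ge\tau+|a|^2/C$ for all feasible $a$.

Part 2 says that consumption responds to news that returns do not reveal. It allows a riskless asset and discrete returns. Part 3 says that the optimal portfolio is unique and nondegenerate.

For $\vartheta\in\mathbb R^3$, let $M(z,\vartheta)\in\mathbb R^m$ stack

$$M_1(z,\vartheta)=E[F(\vartheta_1+\vartheta_2r\mid R,z)\mid z]-\vartheta_3,\qquad M_2(z,\vartheta)=E[D\,f(\vartheta_1+\vartheta_2r\mid R,z)\mid z].$$

**Lemma 3.** *Under Assumption 1, the following hold for every $z$.*

*(a) $M(z,\theta)=0$. Equivalently,*

$$P(u\le0\mid z)=\pi,\qquad E[\delta G^{-\gamma}R_j\mid u=0,\ z]=1\quad(j=1,\dots,m). \tag{5}$$

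*(b) There is $c_0>0$, depending only on $(C,m,\Theta)$, such that $\chi=1\{f(\alpha+\psi r\mid R,z)\ge c_0\}$ satisfies $E[DD^\top\chi\mid z]\succeq c_0\,\mathrm{Id}$.*

*(c) $\mathbf 1$ is interior to the convex hull of the support of $\delta G^{-\gamma}R$ given $z$.*

Equation (5) replaces (1). Given $\psi$, it makes $\alpha$ a zero of the regression of $D$ on $g-\psi r$, and $\pi$ the probability mass below that zero. By (c), Theorem 2(b)(ii) applies to the consumption and return data of every economy satisfying Assumption 1.

## 4. The smoothed GMM estimator

We observe $n$ transitions $(Z_i,R_i,Z_i^+)$, with the associated $g_i$, $r_i$ and $D_i$. Let $h=n^{-1/(2s+1)}$, so that $nh=h^{-2s}$.

Let $\tilde I$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. We require that $\tilde I'$ be Lipschitz and that $\int y^j\tilde I'(y)\,dy=0$ for $1\le j\le s$. The function used by Kaplan and Sun (2017) and LCG qualifies for $s\le3$. With $u_i(\vartheta)=g_i-\vartheta_1-\vartheta_2r_i$, let $\zeta_i(\vartheta)$ stack

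$$\zeta_{1i}(\vartheta)=\tilde I(-u_i(\vartheta)/h)-\vartheta_3,\qquad \zeta_{2i}(\vartheta)=h^{-1}\tilde I'(-u_i(\vartheta)/h)\,D_i .$$

We use two bounded vectors of instruments, $A(z)$ for identification and $B(z)$ for precision. Put

$$\hat M_A(\vartheta)=\frac1n\sum_i A(Z_i)\otimes\zeta_i(\vartheta),\qquad \hat M_B(\vartheta)=\frac1n\sum_i B(Z_i)\zeta_{1i}(\vartheta),$$

$$\hat\theta\in\arg\min_{\vartheta\in\Theta}S_n(\vartheta),\qquad S_n(\vartheta)=n|\hat M_B(\vartheta)|^2+nh\,|\hat M_A(\vartheta)|^2 .$$

We set $\hat\tau=\hat\pi$ if $\hat\psi<1$ and $\hat\tau=1-\hat\pi$ otherwise.

The best choice of $B$ is the gradient

$$d(z)=\nabla_\vartheta M_1(z,\theta)=(d_1(z),d_2(z),-1)^\top .$$

Here $d_1(z)$ is the density of $u$ at zero given $z$, and $d_2(z)=d_1(z)E[r\mid u=0,z]$. Following the idea of Newey (1990), we estimate $d$.

1. Use the first $n_1=\lceil\sqrt n\rceil$ observations as a pilot sample. Compute the estimator $\bar\theta$ on it with $B=0$ and bandwidth $h_1=n_1^{-1/(2s+1)}$.
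2. Fix a sequence of sets generating the Borel $\sigma$-field of the state space. Partition the space using the first $\lfloor\log_2\log n\rfloor$ of them.
3. In each cell, let $(\hat d_1,\hat d_2)$ be the pilot average of $h_1^{-1}\tilde I'(-u_i(\bar\theta)/h_1)(1,r_i)$, truncated to $[-C^2,C^2]^2$. Use zero in empty cells.

The *two-step estimator* is $\hat\theta$ computed on the remaining observations with $B=\hat d=(\hat d_1,\hat d_2,-1)^\top$.

## 5. Large sample properties

### 5.1 Assumptions

**Assumption 2.** One of two sampling schemes holds.

1. The transitions are independent, and $Z_i$ has law $\mu$.
2. They are consecutive, so that $Z_{i+1}=Z_i^+$, with any initial law. Moreover $K(Z^+\in\cdot\mid z)\ge\nu(\cdot)/C$ for all $z$ and some probability measure $\nu$. In this case $\mu$ is the invariant law.

**Assumption 3.** $|A|\le C$, and the ball of radius $1/C$ around $\theta$ lies in $\Theta$. The function $M_A(\vartheta)=\int A(z)\otimes M(z,\vartheta)\,d\mu(z)$ satisfies $|M_A(\vartheta)|\ge|\vartheta-\theta|/C$ on $\Theta$.

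Assumption 3 is the usual requirement of a unique zero with a full-rank Jacobian. Let $\mathcal P(C)$ be the class of economies satisfying Assumptions 1–3. We call an economy *regular* if it belongs to some $\mathcal P(C)$. Define

$$\mathcal I=\frac{\int dd^\top d\mu}{\tau(1-\tau)},\qquad \Sigma_n=\big(n\mathcal I+n^{2s/(2s+1)}\mathrm{Id}\big)^{-1},\qquad \rho_n(v)=(v^\top\Sigma_nv)^{1/2}.$$

The matrix $\mathcal I$ is Chamberlain's (1987) information for the single restriction $P(u\le0\mid Z)=\pi$. It does not use the other assets. At a fixed economy, $\rho_n(v)$ has order $n^{-1/2}$ if $v\ne0$ is in the range of $\mathcal I$, and order $n^{-s/(2s+1)}$ if $v$ is outside that range.

### 5.2 Lower bounds

The bounds below allow the econometrician to observe the whole state and to know the policy. Let

$$\sigma=-\frac{d(Z)\,(1\{u\le0\}-\pi)}{\pi(1-\pi)} .$$

**Theorem 4.** *(a) There are $c>0$ and $n_0$, depending only on $(C,m,s,\Theta)$, with the following property. For every $P\in\mathcal P(C)$, $v\neq0$ and $n\ge n_0$, there is $\tilde P\in\mathcal P(2C)$ with the same policy such that every estimator $\hat T$ satisfies*

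$$\max_{P'\in\{P,\tilde P\}}P'\big(|\hat T-v^\top\theta(P')|\ge c\,\rho_n(v)\big)\ge\tfrac13 ,$$

*where $\rho_n$ is evaluated at $P$.*

*(b) For every $P\in\mathcal P(C)$ and $t\in\mathbb R^3$, there are, for large $n$, economies in $\mathcal P(2C)$ with parameter $\theta+t/\sqrt n$ whose log likelihood ratio against $P$ is*

$$t^\top n^{-1/2}\sum_i\sigma_i-\tfrac12t^\top\mathcal It+o_p(1),\qquad\text{where}\quad n^{-1/2}\sum_i\sigma_i\xrightarrow{d}N(0,\mathcal I).$$

If $\mathcal I$ is nonsingular, (b) and the convolution theorem (van der Vaart, 1998, Chapter 8) show that no regular estimator has asymptotic variance below $\mathcal I^{-1}$. This holds for every $m$, and although all the inequalities in (4) may be used.

### 5.3 Convergence rates and asymptotic normality

Let $J_B=\int Bd^\top d\mu$.

**Theorem 5.** *(a) Uniformly over $\mathcal P(C)$ and over instruments $B$ with fixed dimension and bound,*

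$$|\hat\theta-\theta|=O_p(n^{-s/(2s+1)}),\qquad |J_B(\hat\theta-\theta)|=O_p(n^{-1/2}).$$

*In particular, $v^\top(\hat\theta-\theta)=O_p(\rho_n(v))$ uniformly over those economies in which $\int BB^\top d\mu\succeq \mathrm{Id}/C$ and the entries of $d$ are linear combinations of those of $B$.*

*(b) For every $P\in\mathcal P(C)$ and every $v$, the two-step estimator of $v^\top\theta$ has error $O_p(\rho_n(v))$. This holds under $P$ and under the alternatives $\tilde P$ of Theorem 4(a).*

*(c) If $\mathcal I$ is nonsingular, the two-step estimator satisfies $\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\mathcal I^{-1})$.*

Thus $\rho_n(v)$ is the local minimax rate at every regular economy. For the risk attitude it has a simple form. Let $\beta^*$ attain

$$\lambda^2=\min_{\beta\in\mathbb R^2}\int(1-\beta_1d_1-\beta_2d_2)^2\,d\mu .$$

**Corollary 6.** *The local minimax rate for $\tau$ is*

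$$\big(n\lambda^2+n^{2s/(2s+1)}\big)^{-1/2},$$

*up to factors that depend only on $\Theta$ and a bound on $|\beta^*|$. Root-$n$ estimation is possible if and only if $\lambda>0$. If $\mathcal I$ is nonsingular, the efficient variance is $\tau(1-\tau)/\lambda^2$.*

If the density of the Euler residual at zero does not depend on the state, then $\lambda=0$. All root-$n$ information on $\tau$ therefore comes from conditional heteroskedasticity in one equation. When $\lambda$ is small, the first term of the rate describes weak identification, and the second shows how much the other assets guarantee regardless.

## 6. Application: a two-shock economy

Fix $\theta$ in the interior of $\Theta$. We use two smooth functions.

- The density $p$ is positive exactly on a bounded open interval. It equals a constant $p_0>0$ on $[-\varepsilon_0,\varepsilon_0]$ and puts mass $\pi$ below zero.
- The function $\varrho$ satisfies $|\varrho|\le1/2$ and has the sign of its argument. It equals $\varrho_0\varepsilon$ on $[-\varepsilon_0,\varepsilon_0]$, where $0<\varrho_0|1-\psi|\le1/8$.

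In each period a news shock $\varepsilon$ and a return shock $x\in[-\bar x,\bar x]$ are drawn, independently of the past, from the density $p(\varepsilon)\{1+\varrho(\varepsilon)x/\bar x\}/(2\bar x)$. The state is $k$, and

$$R_2=e^{\ell(k)},\qquad R_1=R_2\frac{1+x}{1-x},\qquad k^+=\bar k\,e^{-\varepsilon}(1-x)^{\psi-1},\qquad \ell(k)=\frac{\alpha+\log\bar k-\log(k-1)}{1-\psi}.$$

The constant $\bar k$ is large enough that $k^+\ge2$, and $\mu$ is the law of $k^+$. Asset 2 is riskless.

**Lemma 7.** *Let $\bar x$ be sufficiently small.*

*(a) Consuming $w/k$ and holding equal weights is optimal. The economy is regular with $A=(1,\ell)^\top$, and $\lambda=0$.*

*(b) At the true $(\delta,\gamma)$, there is no level at which (1) holds for both assets. However, (1) holds for both assets in every state at the true $\gamma$, a discount factor $\delta+O(\bar x^2)$, and the level*

$$1-\pi-\tfrac{2}{15}p_0\psi\bar x^2+O(\bar x^4).$$

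*(c) Arbitrarily small changes in $p$ that depend on $k$ give regular economies with $\mathcal I$ nonsingular.*

In (a), $\tau$ is point identified but cannot be estimated at the root-$n$ rate. In (b), an agent with $\gamma=1.2$ and $\tau=0.6$ satisfies (1) exactly at a level near $0.4$. LCG report $\hat\gamma=1.21$ and $\hat\tau=0.40$. Without the single-shock monotonicity assumption, such estimates do not determine on which side of the median $\tau$ lies.

## 7. Conclusion

With many shocks, measuring quantile risk attitude requires the return on total wealth. Given that return, other assets help to identify $\tau$ but contribute only at a nonparametric rate. The parametric rate is available exactly when the equation for the wealth portfolio delivers it.

Our results assume isoelastic utility, bounded returns and known smoothness. Section 5 assumes point identification, which Theorem 2(a) characterizes and Section 6 verifies in an example. Labor income, measurement error and adaptation to unknown $s$ remain open.

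## Appendix: Proofs

### Proof of Theorem 1

Let $V=\kappa^\gamma U$. Since $\gamma/(1-\gamma)=1/(\psi-1)$, we have $V(w,z)=U(\kappa(z)^{1/(\psi-1)}w)$. Quantiles commute with continuous increasing maps, so the objective in (2) is

$$U(c)+\delta U\big((w-c)\,q(\tilde\omega,z)\big),\qquad q(\tilde\omega,z)=Q_\tau\big[\kappa(Z^+)^{1/(\psi-1)}\tilde\omega^\top R\mid z\big].$$

The function $q$ is positive and continuous in $\tilde\omega$, because returns lie in a compact subset of $(0,\infty)^m$. Let $\bar q(z)$ be its maximum.

The objective is strictly increasing in $q$ and strictly concave in $c$. It is maximized exactly when $q=\bar q$ and

$$w/c=(\mathcal T\kappa)(z):=1+\delta^\psi\bar q(z)^{\psi-1}.$$

The maximum equals $(\mathcal T\kappa)(z)^\gamma U(w)$. Hence $V$ solves (2) if and only if $\kappa=\mathcal T\kappa$.

(a) For either sign of $\psi-1$, the map $\kappa\mapsto\mathcal T\kappa-1$ is increasing and homogeneous of degree one. Let $\kappa$ be a fixed point and put $b=1-1/\sup\kappa<1$. Then $(1-b)\kappa\le1\le\kappa$, and for $0<\epsilon<1$,

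$$\mathcal T((1-\epsilon)\kappa)=\kappa-\epsilon(\kappa-1)\ge(1-\epsilon b)\kappa .$$

By induction, $(1-b^{j+1})\kappa\le\mathcal T^j1\le\kappa$. The finite-horizon value functions are $(\mathcal T^j1)^\gamma U$, which proves (a).

(b) By the above, a policy is optimal if and only if, with $\kappa=k$,

$$q(\tilde\omega,z)\le q(\omega(z),z)=\{(k(z)-1)\delta^{-\psi}\}^{1/(\psi-1)}\quad\text{for all }\tilde\omega .$$

By (3), $k(Z^+)^{1/(\psi-1)}$ divided by the right-hand side equals $(\delta^\psi R^w/G)^{1/(\psi-1)}=W/R^w$. The condition is therefore $Q_\tau[W\tilde\omega^\top R/R^w\mid z]\le Q_\tau[W\mid z]=1$. Since $Q_\tau[X]\le1$ if and only if $P(X\le1)\ge\tau$, this is (4). ∎

### Proof of Theorem 2

Both constructions use a *riskless continuation*. From a state with ratio $k$, let the ratio stay at $k$ and let every asset pay $\{(1-1/k)\delta^{-\psi}\}^{1/(\psi-1)}$ forever. Then $W=1$ and (4) holds. We use this continuation at date $T$, and on the null set of histories where an almost sure hypothesis fails.

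(a) Condition (4) is equivalent to countably many inequalities:

- $P(W\le1\mid z)\ge\tau$;
- $P(W\le1-1/j\mid z)<\tau$ for all integers $j\ge1$;
- the inequality in (4) for rational $\tilde\omega$, which suffices because that probability is upper semicontinuous in $\tilde\omega$.

Each inequality is preserved by taking expectations given $H_t$. This proves necessity. For sufficiency, take $(t,H_t)$ as the state and the conditional law of the next observation as the kernel, and apply Theorem 1.

(b) The definition of $W$ gives $W/R^w=\delta G^{-\gamma}W^\gamma$. A portfolio with return $(1-a^\top\mathbf 1)R^w+a^\top R$, where $a\in\mathbb R^m$, therefore enters (4) through

$$X_a=(1-a^\top\mathbf 1)W+W^\gamma a^\top Y. \tag{6}$$

(i) Suppose $\mathbf 1\notin\mathcal C_t$ with positive probability. By separation and countability, there are $a$ and $c>0$ such that $a^\top(Y-\mathbf 1)\ge c$ almost surely on an $H_t$-event of positive probability. The same inequality then holds almost surely given some state $z$ at which all observed assets have positive weights.

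The portfolio indexed by $\epsilon a$ is feasible at $z$ for small $\epsilon>0$, and

$$X_{\epsilon a}=W+\epsilon\,(W^\gamma a^\top Y-Wa^\top\mathbf 1).$$

The bracket is bounded, and it is at least $c/2$ when $W$ is near $1$. For small $\epsilon$, the event $W>1-\epsilon c/4$ thus implies $X_{\epsilon a}>1$. Hence

$$P(X_{\epsilon a}\le1\mid z)\le P(W\le1-\epsilon c/4\mid z)<\tau,$$

which contradicts (4).

(ii) Let

$$p_t=\inf_aP\big(a^\top(Y_{t+1}-\mathbf 1)\le0\mid H_t\big).$$

By upper semicontinuity the infimum can be taken over rational $a$, so $p_t$ is measurable. It is also positive. Indeed, we may project $a$ on the linear span of $\mathcal C_t-\mathbf 1$. On the unit sphere of that span, the probability of the strict inequality is positive and lower semicontinuous. If the projection is zero, the probability is one.

Let $\bar Y$ bound the entries of $Y$, and choose $w_0>0$ with $2w_0+w_0^\gamma\bar Y\le1$. At date $t$, draw the next observation from its law given $H_t$. Independently, draw $W=w_0$ with probability

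$$p_L=\tau-\tau(1-\tau)p_t<\tau,$$

and $W=1$ otherwise. Define

$$R^w=W^{1-\gamma}G^\gamma/\delta,\qquad k_{t+1}=(k_t-1)R^w/G,\qquad R_0=\frac{R^w-\epsilon\,\mathbf 1^\top R}{1-m\epsilon}.$$

Choose the constant $\epsilon>0$ so that $m\epsilon\le1/2$ and $\epsilon\mathbf 1^\top R\le R^w/2$ always. Choose the constant $k_0$ so large that $k_t\ge2$ up to date $T$.

The state is $(t,H_t,k_t)$, and $R_0$ is the return on the unobserved asset. The policy puts weight $\epsilon$ on each observed asset and the remainder on asset $0$. Then (3) holds, the drawn $W$ agrees with its definition in Section 2, and $H_T$ has the required law. Since $p_L<\tau$, we have $Q_\tau[W\mid z]=1$.

A portfolio $\tilde\omega$ has the form (6) with

$$1-a^\top\mathbf 1=\frac{\tilde\omega_0}{1-m\epsilon}\in[0,2],\qquad a_j\le\tilde\omega_j .$$

If $W=w_0$, then $X_a\le2w_0+w_0^\gamma\bar Y\le1$. If $W=1$, then $X_a=1+a^\top(Y-\mathbf 1)$. Therefore

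$$P(X_a\le1\mid z)\ge p_L+(1-p_L)p_t\ge p_L+(1-\tau)p_t\ge\tau .$$

By Theorem 1, the policy is optimal. ∎

*Remark.* Suppose the observed process is stationary and satisfies the hypothesis of (ii) at all dates. Run the construction for $N$ periods. Add one period in which every asset pays $\{(k_N-1)\delta^{-\psi}/k_0\}^{1/(\psi-1)}$ and the ratio returns to $k_0$, so that $W=1$. Then restart. Under the invariant law of this cyclic economy, the law of $H_T$ is within total variation $T/(N+1)$ of the observed law.

### Proof of Lemma 3

If $\psi<1$, then

$$\Psi_z(a)=E\big[F\big(\alpha+\psi r-(1-\psi)\log(1+a^\top D)\mid R,z\big)\mid z\big]. \tag{7}$$

If $\psi>1$, then $\Psi_z(a)$ is one minus this expression. In both cases, with $f$ and $f'$ evaluated at $\alpha+\psi r$,

$$\nabla\Psi_z(0)=-|1-\psi|M_2(z,\theta),\qquad \nabla^2\Psi_z(0)=|1-\psi|\,E\big[DD^\top\{f+(1-\psi)f'\}\mid z\big].$$

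Since $W$ has no atoms, (4) gives $\Psi_z(0)=\tau$, that is, $M_1(z,\theta)=0$. The point $a=0$ is an interior minimum, so $M_2(z,\theta)=0$. Assumption 1(3) gives $\nabla^2\Psi_z(0)\succeq(2/C)\mathrm{Id}$.

(b) A nonnegative function on $\mathbb R$ with $|f''|\le C$ satisfies $|f'|^2\le2Cf$. For $c_0\le1$ and unit vectors $a$, it follows that

$$2/C\le C_1E[(a^\top D)^2\chi\mid z]+C_1\sqrt{c_0},$$

where $C_1$ depends only on $(C,m,\Theta)$. Taking $c_0$ small proves (b). In particular, $d_1(z)$ is bounded away from zero.

(a) We now have $E[D\mid u=0,z]=0$. On $\{u=0\}$ we have $\delta G^{-\gamma}=1/R^w$. The conditional means of $\delta G^{-\gamma}R_j$ are therefore equal across $j$, and their $\omega(z)$-weighted average is one. This is (5).

(c) Suppose $a^\top(e^{-\gamma u}R/R^w-\mathbf 1)\ge0$ almost surely given $z$. For almost every $R$ with $f(\alpha+\psi r\mid R,z)>0$, this holds for all $u$ near zero. At $u=0$, (5) forces $a^\top R/R^w=a^\top\mathbf 1$. Varying $u$ in both directions then gives $a^\top\mathbf 1=0$. So $\sum_{j<m}a_jD_j=0$ for these $R$, and (b) gives $a=0$. ∎

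### A perturbation lemma

Below, $\lesssim$ and $O(\cdot)$ hide constants that are uniform over $\mathcal P(C)$ and $z$. By Assumption 1, $M(z,\cdot)$ has bounded first and second derivatives.

Under Assumption 2(2), the state kernel contracts total variation by the factor $1-1/C$. Under either sampling scheme, every bounded function $\varphi$ therefore satisfies

$$\sum_i\Big|E\varphi(Z_i)-\int\varphi\,d\mu\Big|\lesssim\|\varphi\|_\infty,\qquad E\Big(\frac1n\sum_i\varphi(Z_i)-\int\varphi\,d\mu\Big)^2\lesssim\frac{\|\varphi\|_\infty^2}{n}. \tag{8}$$

**Lemma 8.** *There are $\epsilon_0>0$ and $n_0$ with the following property. For $P\in\mathcal P(C)$, $n\ge n_0$ and $|\Delta|\le\epsilon_0h^s$, there is $\tilde P\in\mathcal P(2C)$ with parameter $\theta+\Delta$, the same policy, the same law of $Z_1$, and kernel $(1+\phi)K$, where*

$$\|\phi\|_\infty\lesssim|\Delta|,\qquad E[(\phi-\Delta^\top\sigma)^2\mid z]\lesssim h|\Delta|^2 .$$

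*Proof.* Write $\tilde\theta=\theta+\Delta$ and $\tilde u=g-\tilde\alpha-\tilde\psi r$. Fix two smooth functions.

- The step $b_1$ takes values in $[0,1]$, equals $1$ on $(-\infty,-1]$, and equals $0$ on $[1,\infty)$.
- The bump $b_2$ is supported on $[-1,1]$, with $b_2(0)=1$ and $\int_{-1}^0b_2=\int_0^1b_2=0$.

*Step 1: construction.* Put $\bar b(z)=E[b_1(\tilde u/h)\mid z]$ and

$$\eta_1(z)=\frac{M_1(z,\tilde\theta)}{\mathrm{Cov}(b_1(\tilde u/h),1\{\tilde u\le0\}\mid z)},$$

$$\eta_2(z)=\{1-\eta_1(b_1(0)-\bar b)\}\,E[DD^\top\chi\mid z]^{-1}M_2(z,\tilde\theta).$$

Define

$$\phi=-\eta_1\{b_1(\tilde u/h)-\bar b\}-\frac{\eta_2^\top D\,\chi\,b_2(\tilde u/h)}{f(g\mid R,z)},$$

where the last term is zero when its numerator is zero.

The variables $b_1(\tilde u/h)$, $1\{\tilde u\le0\}$ and $1\{u\le0\}$ agree outside an event of conditional probability $O(h)$. Hence

$$\bar b=\pi+O(h),\qquad \eta_1=\frac{d^\top\Delta}{\pi(1-\pi)}+O(h|\Delta|).$$

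Lemma 3 gives $|\eta_2|\lesssim|\Delta|$. The last term of $\phi$ vanishes unless $\chi=1$ and $|\tilde u|\le h$, and in that case $f(g\mid R,z)\ge c_0/2$ for large $n$. The two bounds on $\phi$ follow.

Let $\tilde f=(1+\phi)f$. This is the new density of $(g,R)$ with respect to Lebesgue measure times the original law of $R$ given $z$. It satisfies

$$\sup_g|\partial_g^j(\tilde f-f)|\lesssim|\Delta|h^{-j},\qquad 0\le j\le s. \tag{9}$$

The bump has no mass on either side of $\tilde u=0$. Hence $E[\phi\mid z]=0$, and the choices of $\eta_1$ and $\eta_2$ give exactly

$$\tilde P(\tilde u\le0\mid z)=\tilde\pi,\qquad E[D\,\tilde f(\tilde\alpha+\tilde\psi r\mid R,z)\mid z]=0. \tag{10}$$

The supports are unchanged, so (3) and Assumption 1(1) still hold. The new conditional density of $g$ is $\tilde f/\int\tilde f\,dg$, and $\int\tilde f\,dg=1+O(|\Delta|)$. By (9), Assumption 1(2) holds with $2C$ when $\epsilon_0$ is small.

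*Step 2: global optimality.* The function $\tilde\Psi_z$ is given by (7), or one minus it, with $\tilde\theta$ and the integral of $\tilde f$ in place of $\theta$ and $F$. The expectation is over the original law of $R$.

Its Hessian involves only $\tilde f$ and $\tilde f'$. By (9) and the bounds on $f'$ and $f''$,

$$\sup_a\|\nabla^2\tilde\Psi_z(a)-\nabla^2\Psi_z(a)\|\lesssim|\Delta|/h\lesssim h^{s-1}\to0 .$$

By (10), $\tilde\Psi_z(0)=\tilde\tau$ and $\nabla\tilde\Psi_z(0)=0=\nabla\Psi_z(0)$. The feasible set of $a$ is convex, so Taylor's theorem gives

$$\tilde\Psi_z(a)-\tilde\tau\ge\Psi_z(a)-\tau-O(h^{s-1})|a|^2\ge|a|^2/(2C).$$

The density of $\tilde u$ is continuous and positive at zero, so $Q_{\tilde\tau}[\tilde W\mid z]=1$. By Theorem 1, the original policy is optimal for $\tilde\theta$ in the new economy. Assumption 1(3) holds with $2C$.

*Step 3: sampling and identification.* Since $1+\phi\ge1/2$, Assumption 2 holds with $2C$. In the time series case, the contraction property shows that $\mu$ changes by $O(|\Delta|)$ in total variation.

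By (9), $\tilde M_A-M_A$ and its Jacobian are therefore uniformly $O(h^{s-1})$. By (10), $\tilde M_A(\tilde\theta)=0$. Assumption 3 implies that the smallest singular value of $\nabla M_A(\theta)$ is at least $1/C$.

On a small fixed ball around $\theta$, $\nabla\tilde M_A$ is within $1/(2C)$ of $\nabla M_A(\theta)$. There $|\tilde M_A(\vartheta)|\ge|\vartheta-\tilde\theta|/(2C)$. On the rest of $\Theta$, the same bound follows for large $n$ from $|\tilde M_A(\vartheta)|\ge|\vartheta-\theta|/C-O(h^{s-1})$. ∎

### Proof of Theorem 4

The likelihood ratio of the sample is $\prod_i(1+\phi_i)$.

(a) Take $\Delta=\epsilon\,\Sigma_nv/\rho_n(v)$ with $\epsilon\le\epsilon_0$. Then

$$\Delta^\top\Sigma_n^{-1}\Delta=\epsilon^2,\qquad |\Delta|\le\epsilon h^s,\qquad v^\top\Delta=\epsilon\rho_n(v).$$

For $y\ge-1/2$ we have $-\log(1+y)\le-y+y^2$. By (8) and Lemma 8, the Kullback–Leibler divergence between the sample laws is at most

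$$\sum_iE\phi_i^2\lesssim n\Delta^\top\mathcal I\Delta+nh|\Delta|^2=\epsilon^2 .$$

For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/3$. No estimator can be within less than $\epsilon\rho_n(v)/2$ of both parameter values. The two error probabilities thus sum to at least $2/3$, which proves (a) with $c=\epsilon/2$.

(b) Take $\Delta=t/\sqrt n=o(h^s)$. The variables $\phi_i-t^\top\sigma_i/\sqrt n$ are martingale differences, and the sum of their variances is $O(h)$. Also $\|\phi\|_\infty\to0$. By (8) and the martingale law of large numbers, $n^{-1}\sum_i\sigma_i\sigma_i^\top\to\mathcal I$ in probability.

Hence $\sum_i\phi_i=t^\top n^{-1/2}\sum_i\sigma_i+o_p(1)$ and $\sum_i\phi_i^2\to t^\top\mathcal It$ in probability. Expanding the logarithm and applying the martingale central limit theorem to the bounded sequence $\sigma_i$ gives (b). ∎

### Proof of Theorem 5

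Put $e_n=h^s\log n$ and $\Delta=\vartheta-\theta$. In Steps 1–4, all bounds are uniform in $P$ and $B$.

*Step 1: bias.* For any $y_0$,

$$E[\tilde I((y_0-g)/h)\mid R,z]=\int F(y_0-hy\mid R,z)\tilde I'(y)\,dy,$$

$$E[h^{-1}\tilde I'((y_0-g)/h)\mid R,z]=\int f(y_0-hy\mid R,z)\tilde I'(y)\,dy .$$

Taylor's theorem gives

$$E[\zeta_{1i}\mid Z_i]=M_1(Z_i,\vartheta)+O(h^{s+1}),\qquad E[\zeta_{2i}\mid Z_i]=M_2(Z_i,\vartheta)+O(h^s).$$

Both conditional means are Lipschitz in $\vartheta$ with a bounded constant. Note that $h^{s+1}=o(n^{-1/2})$.

*Step 2: martingale terms.* Let $N_A$ and $N_B$ be $\hat M_A$ and $\hat M_B$ with $\zeta_i$ replaced by $\zeta_i-E[\zeta_i\mid Z_i]$. They are averages of martingale differences. Their second moments give

$$N_A(\theta)=O_p((nh)^{-1/2})=O_p(h^s),\qquad N_B(\theta)=O_p(n^{-1/2}).$$

Freedman's (1975) inequality states the following. If martingale differences are bounded by $b$ and have conditional variances at most $\bar v$, their average exceeds $y$ in absolute value with probability at most $2\exp\{-ny^2/(2\bar v+2by/3)\}$.

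Our summands are Lipschitz in $\vartheta$ with constant $O(h^{-2})$. A union bound over a grid of mesh $n^{-2}$ therefore bounds suprema over $\vartheta$ by

$$O_p\big(\sqrt{\bar v\log n/n}+b\log n/n+1/n\big).$$

We apply this three times. In the second line we use that $\zeta_{2i}(\vartheta)-\zeta_{2i}(\theta)$ vanishes outside an event of conditional probability $O(h)$.

| Quantity | Range | $b$ | $\bar v$ | Supremum |
|---|---|---|---|---|
| $N_A(\vartheta)$ | $\Theta$ | $O(1/h)$ | $O(1/h)$ | $O_p(h^s\sqrt{\log n})$ |
| $N_A(\vartheta)-N_A(\theta)$ | $\lvert\Delta\rvert\le e_n$ | $O(e_n/h^2)$ | $O(e_n^2/h^3)$ | $o_p(h^s)$ |
| $N_B(\vartheta)-N_B(\theta)$ | $\lvert\Delta\rvert\le e_n$ | $O(e_n/h)$ | $O(e_n^2/h^2)$ | $o_p(n^{-1/2})$ |

The last two bounds hold because $e_n/h\le h\log n$.

*Step 3: drift terms.* Let $\bar M_A(\vartheta)=n^{-1}\sum_iA(Z_i)\otimes M(Z_i,\vartheta)$, so that $\bar M_A(\theta)=0$. Its Jacobian is Lipschitz and, by (8), converges pointwise to $\nabla M_A$. The convergence is thus uniform on the convex hull of $\Theta$. With probability tending to one,

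$$|\bar M_A(\vartheta)|\ge|\Delta|/(2C)\quad\text{on }\Theta. \tag{11}$$

For $|\Delta|\le e_n$, Taylor's theorem and (8) give

$$\frac1n\sum_iB(Z_i)M_1(Z_i,\vartheta)=J_B\Delta+O_p(e_nn^{-1/2}+e_n^2).$$

Since $e_n^2=o(n^{-1/2})$, Steps 1 and 2 yield

$$\sup_{|\Delta|\le e_n}|\hat M_B(\vartheta)-\hat M_B(\theta)-J_B\Delta|=o_p(n^{-1/2}). \tag{12}$$

*Step 4: proof of (a).* Let $\hat\Delta=\hat\theta-\theta$. Steps 1 and 2 give $S_n(\hat\theta)\le S_n(\theta)=O_p(1)$. Hence $\hat M_A(\hat\theta)=O_p(h^s)$ and $\hat M_B(\hat\theta)=O_p(n^{-1/2})$.

The first line of the table and (11) give $|\hat\Delta|\le e_n$ with probability tending to one. The second line and (11) then give $|\hat\Delta|=O_p(h^s)$. Finally, (12) gives $|J_B\hat\Delta|=O_p(n^{-1/2})$.

Suppose now that $d=\Gamma B$ for a matrix $\Gamma$, and that $\Omega=\int BB^\top d\mu\succeq\mathrm{Id}/C$. Then $J_B=\Omega\Gamma^\top$, so

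$$\int(d^\top\Delta)^2d\mu=(J_B\Delta)^\top\Omega^{-1}J_B\Delta\le C|J_B\Delta|^2 .$$

Thus $\hat\Delta^\top\Sigma_n^{-1}\hat\Delta=O_p(1)$. The Cauchy–Schwarz inequality gives $v^\top\hat\Delta=O_p(\rho_n(v))$.

*Step 5: the pilot.* Fix $P$. By (a), $\bar\theta-\theta=O_p(h_1^s)$. Apply Steps 1 and 2 and (8) to the pilot sample, with a union bound over the at most $\log n$ cells $E$. For some $c>0$, uniformly in $E$, the sum and the count that define the cell average equal

$$n_1\Big\{\int_E(d_1,d_2)\,d\mu+O_p(n^{-c})\Big\}\qquad\text{and}\qquad n_1\{\mu(E)+O_p(n^{-c})\}.$$

On cells with $\mu(E)\ge(\log n)^{-2}$, $\hat d$ is therefore uniformly close to the $\mu$-average of $d$ over the cell. The other cells have total mass at most $1/\log n$. The cell averages of $d$ converge to $d$ in $L^2(\mu)$ by martingale convergence. Hence $\|\hat d-d\|_{L^2(\mu)}\to0$ in probability.

*Step 6: proof of (b).* Conditional on the pilot, $B=\hat d$ is fixed and bounded, and the remaining data satisfy Assumption 2. So (a) applies.

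The matrix $J_B$ vanishes on the null space of $\mathcal I$, and it converges in probability to $\pi(1-\pi)\mathcal I$. For some $c_P>0$, with probability tending to one,

$$|J_B\Delta|^2\ge c_P\,\Delta^\top\mathcal I\Delta\quad\text{for all }\Delta .$$

The conclusion under $P$ follows as in Step 4.

Under $\tilde P$, the divergence of the pilot sample from its law under $P$ tends to zero, so the last inequality still holds with probability tending to one. By (9) and Step 3 of Lemma 8, $J_B$ changes by $O(h^s)$. Since $h^{2s}=o(n^{-1/2})$, part (a) for $\mathcal P(2C)$ gives the same conclusion.

*Step 7: proof of (c).* Now $J_B$ has an invertible limit. Both $\hat\Delta$ and $\Delta^*=-J_B^{-1}\hat M_B(\theta)$ are $O_p(n^{-1/2})$.

At both points, the second line of the table and the Lipschitz bound in Step 1 show that $nh|\hat M_A|^2=nh|\hat M_A(\theta)|^2+o_p(1)$. By (12), $n|\hat M_B(\theta+\Delta^*)|^2=o_p(1)$. Since $\hat\theta$ minimizes $S_n$, we obtain $n|\hat M_B(\hat\theta)|^2=o_p(1)$. Then (12) gives $\hat\Delta=\Delta^*+o_p(n^{-1/2})$.

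Step 1, Step 5 and a martingale variance bound give

$$\sqrt n\,\hat M_B(\theta)=n^{-1/2}\sum_id(Z_i)(1\{u_i\le0\}-\pi)+o_p(1).$$

Therefore $\sqrt n\hat\Delta=\mathcal I^{-1}n^{-1/2}\sum_i\sigma_i+o_p(1)$, which proves (c). ∎

### Proof of Corollary 6

Since $\Theta$ is bounded away from $\psi=1$, we have $|\hat\tau-\tau|=|\hat\pi-\pi|$ with probability tending to one. For $v=(0,0,1)^\top$,

$$\rho_n(v)^{-2}=\min_{\Delta_3=1}\Delta^\top\Sigma_n^{-1}\Delta=\min_\beta\Big\{\frac{n\int(1-\beta_1d_1-\beta_2d_2)^2d\mu}{\tau(1-\tau)}+nh(1+|\beta|^2)\Big\}.$$

This is at least $n\lambda^2/(\tau(1-\tau))+nh$. It is at most the same quantity plus $nh|\beta^*|^2$. The same identity gives $(\mathcal I^{-1})_{33}=\tau(1-\tau)/\lambda^2$ when $\mathcal I$ is nonsingular. Theorems 4 and 5 complete the proof. ∎

### Proof of Lemma 7

With equal weights, substitution in (3) gives $r=\ell-\log(1-x)$, $u=\varepsilon$ and $D=2x$. Let $E_0$ denote expectation for $x$ uniform on $[-\bar x,\bar x]$. For any function $y(x)$ with $|y|\le\varepsilon_0$,

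$$P(\varepsilon\le y(x))=\pi+p_0E_0[y+\varrho_0xy^2/(2\bar x)]. \tag{13}$$

(a) Let $|a|\le1/2$ and $L=\log(1+2ax)$. For small $\bar x$, (13) with $y=-(1-\psi)L$ gives, for either sign of $1-\psi$,

$$\Psi_z(a)-\tau=p_0|1-\psi|\,E_0[-L+\varrho_0(1-\psi)xL^2/(2\bar x)].$$

By symmetry, $E_0[-L]=-\frac12E_0\log(1-4a^2x^2)\ge2a^2E_0x^2$. Since $|L|\le4|ax|$, the second term is at most $a^2x^2$ in absolute value. Hence

$$\Psi_z(a)-\tau\ge p_0|1-\psi|\,a^2\bar x^2/3 .$$

Also $Q_\tau[W\mid z]=1$, so the policy is optimal and Assumption 1 holds. Assumption 2 holds because $k^+$ is independent of the past.

For Assumption 3, suppose $M_A(\theta+\Delta)=0$ with $\theta+\Delta\in\Theta$. The function

$$M_1=P(\varepsilon\le\Delta_1+\Delta_2r\mid\ell)-\pi-\Delta_3$$

is continuous and monotone in $\ell$, and it is orthogonal to $1$ and $\ell$. It therefore vanishes on the interval that supports $\ell$.

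If $\Delta_2\ne0$, differentiating in $\ell$ shows that $\Delta_1+\Delta_2r$ avoids $\{p>0\}$ for all $x$. By continuity in $x$, it stays on one side of that interval. The probability is then $0$ or $1$, which contradicts $0<\pi+\Delta_3<1$.

So $\Delta_2=0$, and $0<P(\varepsilon\le\Delta_1)<1$ implies $p(\Delta_1)>0$. Now $M_2=(2\bar x/3)p(\Delta_1)\varrho(\Delta_1)=0$ gives $\Delta_1=0$, and then $\Delta_3=0$.

At $\theta$ we have

$$d^\top\Delta=p_0\Delta_1+p_0\Delta_2(\ell-E_0\log(1-x))-\Delta_3 .$$

A null vector of the Jacobian thus has $\Delta_2=0$ and $\Delta_3=p_0\Delta_1$. The derivative of $M_2$ then gives $(2\bar x/3)p_0\varrho_0\Delta_1=0$. So the Jacobian has full rank, and compactness of $\Theta$ yields Assumption 3. Finally, $d_1=p_0$ is constant, so $\lambda=0$.

(b) Use the discount factor $\delta e^{\gamma t}$, and put $L_\pm=\log(1\pm x)$. The events $\{\delta e^{\gamma t}G^{-\gamma}R_j\le1\}$ for the two assets are $\{\varepsilon\ge t+\psi L_\pm\}$. By (13) and the symmetry $x\mapsto-x$, their probabilities are

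$$1-\pi-p_0(t+\psi E_0L_+)\mp\frac{p_0\varrho_0}{2\bar x}E_0[x(t+\psi L_+)^2].$$

They coincide exactly when

$$t=-\frac{\psi E_0[xL_+^2]}{2E_0[xL_+]}=\tfrac3{10}\psi\bar x^2+O(\bar x^4),$$

which is nonzero for small $\bar x$. Since $E_0L_+=-\bar x^2/6+O(\bar x^4)$, the common probability is the stated level. The relevant densities are positive there, so (1) holds at that level.

(c) Let $p_1$ be smooth and compactly supported in $\{p>0\}$. Let it equal $1$ on $[-\varepsilon_0,\varepsilon_0]$ and integrate to zero on each half-line. Replace $p$ by $p+\epsilon\ell(k)^2p_1$.

For small $\epsilon>0$, the optimality argument holds with $p_0+\epsilon\ell^2$ in place of $p_0$. Assumptions 2 and 3 persist as in Step 3 of Lemma 8. The entries of $d$ are now polynomials in $\ell$ of degrees $2$, $3$ and $0$. They are linearly independent, so $\mathcal I$ is nonsingular. ∎
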